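# Quiz Show Games: Losing on Purpose

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quiz show games of Yao, Lidbetter and Baykal-Gürsoy, a host spreads main and consolation prize money over $n$ questions, and a contestant plays until her first wrong answer. A wrong answer is rewarded, yet she may not give one deliberately. We ask what happens if she may, and solve all three variants of the resulting game, for arbitrary positive budgets and success probabilities in $(0,1)$. With fixed consolation prizes, the host has an optimal strategy in an explicit two-parameter family. With separate main and consolation budgets, the value is the maximum of a linear function over a polygon given by one backward recursion, and optimal strategies can be found in strongly polynomial time. With a single budget, the value is the smallest of three closed-form expressions. For separate budgets, we also determine exactly when the new option is worthless, and show that it can force the host to give all $n$ questions different indices.

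## 1 Introduction

Yao, Lidbetter and Baykal-Gürsoy (2026) turned the Quiz Show Problem of Kadane (1969) into a zero-sum game. A contestant takes questions in an order of her choice. Each correct answer earns that question's main prize, and the first wrong answer earns its consolation prize and ends the show. The prizes are placed by a host who wants to pay as little as possible.

The model assumes that the contestant always tries to answer correctly. Without consolation prizes this is harmless. With them it is a real restriction, because anyone can give a wrong answer. It also matters in equilibrium. In the solutions that Yao et al. find for separate budgets, the consolation money sits on the easiest questions, where it is safe only because the contestant is obliged to do her best.

The same issue arises in their reconnaissance application. There the questions are sites visited by a drone, and a consolation prize is the information transmitted from a site where the drone is lost. An operator cannot guarantee that the drone survives a site, but she can choose to sacrifice it there.

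We therefore ask how the prizes should be hidden from a contestant who can lose on purpose, and how she should play. She now faces a new trade-off. A question that she saves for a deliberate mistake cannot earn its main prize. If she saves it until the end, she may never reach it, and if she uses it early, she gives up the questions that remain.

### 1.1 Problem Definitions and Main Results

The set of questions is $V=\{1,\dots,n\}$. If the contestant *attempts* question $i$, she is correct with probability $\alpha_i$, independently of the other questions. She may instead *throw* it, which means answering wrongly for certain. We label the questions so that $0<\alpha_1\le\dots\le\alpha_n<1$. We write $x(S)=\sum_{i\in S}x_i$ for a vector $x$, and put
$$
\beta_i=1-\alpha_i,\qquad z_i=\frac{\beta_i}{\alpha_i},\qquad Z=z(V),\qquad \pi(S)=\prod_{i\in S}\alpha_i,\qquad \pi=\pi(V).
$$

The host chooses an *allocation* $(r,c)$ of non-negative main prizes $r_i$ and consolation prizes $c_i$. The payoff is the contestant's expected winnings, and $v$ denotes the value of the game. We keep the three budget rules of Yao et al.

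- **Fixed consolation prizes.** The vector $c$ is given, and $r(V)=M>0$.
- **Fixed main and consolation prize money.** The host must have $r(V)=M>0$ and $c(V)=C>0$.
- **Fixed total prize money.** The host must have $r(V)+c(V)=T>0$.

Section 3 introduces a change of variables in which the gain from throwing a question becomes linear. In Section 4 we use it to reduce the host's problem with fixed consolation prizes to the choice of two numbers (Theorem 6).

Section 5 contains the main result, Theorem 8, which solves the game with separate budgets. The contestant draws a question to hold in reserve from an explicit distribution, and the host combines at most two allocations of an explicit form. We show that throwing is worthless if and only if
$$
\frac MC\ge\frac{Z}{m\beta_n}-z_n,
$$
where $m$ is the number of questions with $\alpha_i=\alpha_n$ (Corollary 9). We also give, for each $n\ge2$, an instance in which every optimal allocation has $n$ distinct indices (Proposition 10).

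In Section 6 we deduce a closed form for the value with fixed total prize money (Theorem 11).

## 2 Previous work

### 2.1 Quiz Show Problems and Games

For known prizes and no throwing, Kadane (1969) showed that the questions should be attempted in non-increasing order of the *index*
$$
y_i=\frac{r_i}{z_i}+c_i. \tag{1}
$$
For the games without throwing, Yao et al. (2026) give a closed-form solution when the consolation prizes are fixed. They reduce the single-budget variant to the polymatroid game of Hellerstein and Lidbetter (2023). For separate budgets, they give a sufficient condition for an allocation with constant index to be optimal. It holds when $M/C>Z-z_n$.

With no consolation money, these games become the one-target search and rescue game of Lidbetter (2020). We use one fact from its solution: some random ordering answers every question correctly with the same probability $(1-\pi)/Z$.

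### 2.2 Polymatroids

Let $G$ be a non-decreasing submodular function on the subsets of $V$, with $G(\emptyset)=0$. Its polymatroid is $\mathcal P(G)=\{x\ge0:x(S)\le G(S)\text{ for all }S\}$, and its base $\mathcal B(G)$ is the face where $x(V)=G(V)$. The vertices of the base are the vectors satisfying $x(S)=G(S)$ for all initial segments $S$ of some permutation (Edmonds, 1970).

Given a value oracle, any point of $\mathcal P(G)$ can be raised to a point of $\mathcal B(G)$ and written as a convex combination of at most $n$ such vertices, in strongly polynomial time. See Grötschel et al. (1988) and Fonlupt and Skoda (2009).

Agnetis et al. (2009) identified the random orderings of unreliable jobs with $\mathcal B(g)$, where $g(S)=1-\pi(S)$. This is the contestant's strategy set in Yao et al. In our games, the relevant polymatroid depends on how she plans to throw.

### 2.3 Other Relevant Work

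A thrown question resembles a box that is selected without being inspected. Guha et al. (2008) solved such a problem for two-state channels: fix a backup channel, probe the sufficiently attractive others in index order, and optimize over the backup. Our Lemma 1 is their argument in quiz show terms, and the idea of a reserved question comes from there. See Doval (2018) and Beyhaghi and Kleinberg (2019) for Pandora's problem with nonobligatory inspection. In these papers the reward distributions are given. Aminian et al. (2025) study index-based search under constraints on expected inspections and selections.

Since Lemma 1 computes best responses, the ellipsoid method already solves our games in polynomial time (Grötschel et al., 1988). Our contribution is to find the solutions explicitly.

## 3 Strategies and Payoffs

Let $V_0=V\cup\{0\}$. A pure strategy of the contestant consists of a *reserve* $j\in V_0$ and a *list* of distinct questions other than $j$. She attempts the questions on the list in order, and if she survives them all, she throws $j$. Reserve $0$ means that she simply stops, and we set $c_0=0$. Allowing her to stop early is convenient and does not change the value, because continuing is always at least as good.

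For a mixed strategy, let $u_i$ be the probability that question $i$ is answered correctly, and $w_i$ the probability that it is thrown. The probability of a failed attempt at $i$ is $x_i=z_iu_i$, so she receives $c_i$ with probability $f_i=x_i+w_i$. The payoff is
$$
u^Tr+f^Tc=x^Ty+w^Tc. \tag{2}
$$
In each variant the host's allocations form a polytope, so the minimax theorem applies and he has a deterministic optimal allocation. In particular, showing the prizes to the contestant does not change the value.

Write $Y_\tau=\{i:y_i>\tau\}$.

**Lemma 1.** *A pure strategy is best among those with reserve $j\in V_0$ if and only if its list is in non-increasing order of index, contains every $i\ne j$ with $y_i>c_j$, and contains no $i$ with $y_i<c_j$. Its payoff is then*
$$
\Phi_j=c_j+\int_{c_j}^\infty g(Y_\tau\setminus\{j\})\,d\tau .
$$

*Proof.* The payoff is $c_j+\sum_i x_i(y_i-c_j)$. If $i$ immediately precedes $l$, interchanging them changes the payoff by a positive multiple of $y_l-y_i$. Appending $i$ to the list changes it by a positive multiple of $y_i-c_j$. So the three conditions are necessary. Every list satisfying them has $x(Y_\tau)=g(Y_\tau\setminus\{j\})$ for $\tau\ge c_j$, and hence has payoff $\Phi_j$. ∎

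We now change variables. Given a vector $h\in\mathbb R^n_+$ of *heights*, put $H_\kappa=\{i:h_i>\kappa\}$ and
$$
y_i=\int_0^{h_i}\pi(V\setminus H_\kappa)\,d\kappa . \tag{3}
$$
The integrand is positive, and it equals $1$ below $\min_i h_i$. So $y$ and $h$ order the questions in the same way and have the same minimum. The map is a continuous bijection of $\mathbb R_+^n$, with inverse $h_i=\int_0^{y_i}d\tau/\pi(V\setminus Y_\tau)$.

**Lemma 2.** *For an allocation with heights $h$,*
$$
z^Ty=\int_0^\infty z(H_\kappa)\,\pi(V\setminus H_\kappa)\,d\kappa,\qquad
\Phi_0=\int_0^\infty\bigl(\pi(V\setminus H_\kappa)-\pi\bigr)\,d\kappa . \tag{4}
$$
*If $j\in V$ and $c_j\le\min_i h_i$, then*
$$
\Phi_j=\Phi_0+\frac{\pi}{\alpha_j}(c_j-\beta_jh_j). \tag{5}
$$

*Proof.* Under the substitution $d\tau=\pi(V\setminus H_\kappa)\,d\kappa$, we have $Y_\tau=H_\kappa$. Applying it to $z^Ty=\int z(Y_\tau)\,d\tau$ and $\Phi_0=\int g(Y_\tau)\,d\tau$ gives (4).

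For (5), note that $Y_\tau=V$ for $\tau<c_j$, and that $g(S)-g(S\setminus\{j\})=z_j\pi(S)$ when $j\in S$. Therefore
$$
\Phi_j=\frac{\pi c_j}{\alpha_j}+\int_0^\infty g(Y_\tau\setminus\{j\})\,d\tau
=\frac{\pi c_j}{\alpha_j}+\Phi_0-z_j\int_0^{y_j}\pi(Y_\tau)\,d\tau .
$$
By the same substitution, the last integral is $\pi h_j$. ∎

Call a mixed strategy *$s$-balanced* if $u_i=s$ for all $i$. The option to throw lets the contestant balance any strategy.

**Lemma 3.** *Given a mixed strategy and $0\le s\le\min_i u_i$, there is an $s$-balanced strategy with the same vector $f$.*

*Proof.* Whenever she is about to attempt $i$, let her do so only with probability $s/u_i$. Otherwise she imitates the attempt: she throws $i$ with probability $\beta_i$ and skips it with probability $\alpha_i$. The distribution of the question at which the show ends is unchanged, and $u_i$ becomes $s$. All the coins can be tossed in advance, so this is a mixed strategy. ∎

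The next lemma shows that it suffices to find the distribution of the reserve. Let $p$ be a probability vector on $V_0$, let $0\le w_j\le p_j$ for $j\in V$, and set $w_0=0$. We call such a triple $(s,w,p)$ *admissible* if $sz\in\mathcal P(G)$, where
$$
G(S)=\sum_{j\in V_0}\min\bigl\{p_j\,g(S\setminus\{j\}),\;p_j-w_j\bigr\}.
$$

**Lemma 4.** *If an $s$-balanced strategy has throwing probabilities $w$ and reserve distribution $p$, then $(s,w,p)$ is admissible. Conversely, from an admissible triple one can compute, in strongly polynomial time, a strategy that answers each $i$ correctly with probability at least $s$ and throws it with probability at least $w_i$.*

*Proof.* Given reserve $j$, the probability of a failed attempt in $S$ is at most $g(S\setminus\{j\})$ and at most $1-w_j/p_j$. This proves the first claim.

For the converse, $G$ is a sum of truncations of non-decreasing submodular functions, so it is non-decreasing and submodular. Fix a permutation $\sigma$. Draw the reserve $j$ from $p$, delete it from $\sigma$, and take an initial segment of the result as the list. Randomize between two consecutive lengths so that the conditional probability of a failed attempt is $\min\{g(V\setminus\{j\}),\,1-w_j/p_j\}$.

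Each $j$ is then thrown with probability at least $w_j$. Also, $x(S)=G(S)$ for every initial segment $S$ of $\sigma$, so $x$ is the corresponding vertex of $\mathcal B(G)$. It remains to raise $sz$ to a point of $\mathcal B(G)$, decompose that point as in Subsection 2.2, and draw $\sigma$ accordingly. ∎

## 4 Fixed Consolation Prizes

An allocation to which a balanced strategy is a best response has very little freedom. The following lemma makes this precise, and it applies to all three variants. Write $\bar c=\max_i c_i$.

**Lemma 5.** *Suppose that an $s$-balanced strategy with $s>0$ is a best response to $(r,c)$, with payoff $\Phi$. Put $\lambda=\min_i y_i$ and $\mu=(\Phi-\Phi_0)/\pi$. Then $0\le\mu\le\bar c\le\lambda$, and the heights of the allocation are*
$$
h_j=\max\Bigl\{\lambda,\;\frac{c_j-\alpha_j\mu}{\beta_j}\Bigr\},\qquad j\in V. \tag{6}
$$

*Proof.* Choose $l$ with $y_l=\lambda$, and let $y_j>\lambda$. We claim that some pure strategy in the support has reserve $j$ and has $l$ on its list.

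Suppose not. Then any pure strategy in the support that lists $l$ has a reserve $j'\ne j$. By Lemma 1, $c_{j'}\le y_l<y_j$, and so it lists $j$ before $l$. Hence $u_l\le\alpha_lu_j$, which contradicts $u_l=u_j=s>0$.

The claim and Lemma 1 give $c_j\le\lambda$ and $\Phi_j=\Phi$ whenever $y_j>\lambda$. If $y_j=\lambda$, then $c_j\le\lambda$ by (1), and $\Phi_j\le\Phi$. So $\bar c\le\lambda$, and (5) applies to every $j$. It gives $c_j-\beta_jh_j\le\alpha_j\mu$, with equality if $h_j>\lambda$. This is (6).

Clearly $\mu\ge0$. If $\mu>0$, then $\Phi=\Phi_j$ for some $j\in V$, and $\alpha_j\mu=c_j-\beta_jh_j\le\alpha_jc_j$. So $\mu\le\bar c$. ∎

Now let $c$ be fixed. For $0\le\mu\le\bar c\le\lambda$, define $h$ by (6), $y$ by (3), and main prizes $r_j=z_j(y_j-c_j)\ge0$. Put
$$
\widehat M(\lambda,\mu)=z^T(y-c),\qquad \widehat v(\lambda,\mu)=\Phi_0+\pi\mu .
$$
Both are given explicitly by (4).

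**Theorem 6.** *The value of the game with fixed consolation prizes is*
$$
v=\min\bigl\{\widehat v(\lambda,\mu):\ 0\le\mu\le\bar c\le\lambda,\ \widehat M(\lambda,\mu)\ge M\bigr\}.
$$
*The main prizes of any minimizer, scaled down to total $M$, are optimal for the host. If $v>\bar c$, every optimal allocation has the form (6).*

*Proof.* By (5), the allocation with parameters $(\lambda,\mu)$ has $\Phi_j\le\widehat v(\lambda,\mu)$ for all $j\in V_0$. Reducing prizes cannot help the contestant, so $v$ is at most every feasible $\widehat v(\lambda,\mu)$.

An immediate throw shows that $v\ge\bar c$. Suppose first that $v>\bar c$. A strategy of the contestant guarantees $M\min_iu_i+f^Tc$, and $f^Tc\le\bar c$. So an optimal strategy has $s=\min_iu_i>0$, and by Lemma 3 we may take it to be $s$-balanced. It is a best response to every optimal allocation. By Lemma 5, every such allocation has the form (6), with $\widehat M=M$ and $\widehat v=v$.

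Suppose now that $v=\bar c$. The value is continuous, non-decreasing and unbounded in the budget, so there is a largest budget $M_0\ge M$ with value $\bar c$. Apply the previous case to budgets $M'$ decreasing to $M_0$. The parameters stay bounded, because $\lambda Z\le M'+z^Tc$. A limit point has $\widehat M=M_0$ and $\widehat v=\bar c$. ∎

The functions $\widehat M$ and $\widehat v$ are affine wherever the order of the $n+1$ numbers $\lambda$ and $(c_j-\alpha_j\mu)/\beta_j$ is fixed. So the minimum can be found by examining an arrangement of $O(n^2)$ lines in the plane.

**Remark.** The contestant's strategy can be read off from the value. If $v=\bar c$, she throws a question with consolation prize $\bar c$ at once.

Otherwise, note that $v=\max(Ms+f^Tc)$ over balanced strategies is piecewise linear in $(M,c)$. Where it is differentiable, its gradient is the optimal $(s,f)$, and $w=f-sz$. Suppose also that $c$ has a unique largest entry. Every other reserve $j$ then has $c_j<\lambda$, so its list contains all the remaining questions. Hence $p_j=\alpha_jw_j/\pi$ for these $j\in V$, and $p_0=(1-f(V))/\pi$. This determines $p$, and Lemma 4 gives an optimal strategy. Such parameters are dense and admissibility is a closed condition, so the remaining cases follow by taking limits.

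## 5 Fixed Main and Consolation Prize Money

In this variant a strategy guarantees $M\min_iu_i+C\min_if_i$. Let $R$ be the set of pairs $(s,t)\ge0$ for which some strategy has $u_i\ge s$ and $f_i\ge t$ for all $i$. This set is compact, convex and closed downwards in the quadrant, and
$$
v=\max\{Ms+Ct:(s,t)\in R\}.
$$
We will determine $R$.

### 5.1 The Reserve Distribution and the Basic Allocations

Fix $s,t\ge0$. Let $E_j=\{j,\dots,n\}$, with $E_{n+1}=\emptyset$, and put
$$
w_j=(t-sz_j)^+,\qquad \delta(S)=\frac{1-sz(S)}{\pi(S)}-1 .
$$
Thus $w_j$ is the least probability with which an $s$-balanced strategy must throw $j$ to achieve $f_j\ge t$. Direct calculation gives, for $i\in S$ and for any probability vector $p$ on $V_0$,
$$
\delta(S)-\delta(S\setminus\{i\})=\frac{\beta_i\,(1-s-sz(S))}{\pi(S)}, \tag{7}
$$
$$
\sum_{l\in V_0}p_l\,g(S\setminus\{l\})-sz(S)=\pi(S)\Bigl(\delta(S)-\sum_{l\in S}z_lp_l\Bigr). \tag{8}
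$$
By (8), every admissible triple satisfies $\sum_{l\in S}z_lp_l\le\delta(S)$ for all $S$.

Now define $p_n,p_{n-1},\dots,p_1$ and $p_0$ by
$$
p_j=\min\Bigl\{\frac{\alpha_jw_j}{\pi},\ \frac1{z_j}\Bigl(\delta(E_j)-\sum_{l>j}z_lp_l\Bigr)\Bigr\},\qquad p_0=1-\sum_{j\in V}p_j. \tag{9}
$$
The first term is how often she must reserve $j$ if she only ever throws it last. The second limits how often she can afford to forgo its main prize. Let $J(s,t)$ be the set of $j$ for which the second term is strictly smaller. Finally, put
$$
\Theta(s,t)=\sum_{i\in V}\max\{sz_i,t\},\qquad \Psi(s,t)=\Theta(s,t)+\pi p_0-1 .
$$
One should think of $\Theta$ as the probability of ending on a wrong answer, and of $\pi p_0$ as the probability of a perfect score. For general $(s,t)$, however, the numbers in (9) may be negative.

For the host we define two kinds of *basic allocation*. Let $A,J\subseteq V$.

- The *flat* allocation has $y_j=1$ for all $j$, with $c_j=1$ for $j\in A$ and $c_j=0$ otherwise. The constant-index strategies of Yao et al. are combinations of these.
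- The *staircase* allocation has heights $h^J_j=\max\bigl(\{1\}\cup\{1/\beta_l:l\in J,\ l\le j\}\bigr)$, with $c_j=\beta_jh^J_j$ for $j\in A$ and $c_j=0$ otherwise.

In both cases $c_j\le1\le\min_iy_i$, so the main prizes $r_j=z_j(y_j-c_j)$ are non-negative. Let $M_a$ and $C_a$ be the total main and consolation money of a basic allocation $a$. By (2), a flat allocation holds the contestant to $v_a=1$. By (5), she gains nothing by throwing against a staircase, so it holds her to $v_a=\Phi_0$.

### 5.2 Results

Put
$$
\eta(S)=\sum_{i\in S}\beta_iw_i-\pi\delta(S),\qquad I(h)=\int_0^\infty\eta(H_\kappa)\,d\kappa .
$$
From (4) and the definitions,
$$
I(h)=s\,z^Ty+\sum_{j\in V}\beta_jh_jw_j-\Phi_0, \tag{10}
$$
$$
\eta(V)+\sum_{j\in V}\alpha_jw_j=\Theta-1+\pi. \tag{11}
$$

**Lemma 7.** *For all $s,t\ge0$,*
$$
\Psi(s,t)=\max\{I(h):1\le h_j\le1/\beta_j\text{ for all }j\},
$$
*and the maximum is attained at $h^{J(s,t)}$. In particular, $\Psi\ge\eta(V)$. If $\Psi\le0$, then $1\notin J(s,t)$.*

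*Proof.* Write $J=J(s,t)$ and $\eta_j^*=\max_{j\le l\le n+1}\eta(E_l)\ge0$. Multiplying (9) by $\pi z_j$, we find by downward induction that
$$
\pi\sum_{l\ge j}z_lp_l=\sum_{l\ge j}\beta_lw_l-\eta^*_j,
$$
and that $j\in J$ exactly when $\eta(E_j)>\eta^*_{j+1}$. Hence $\eta^*_j-\eta^*_{j+1}=z_j(\alpha_jw_j-\pi p_j)$. Set $\beta_0=1$. Using (11) and summing by parts,
$$
\Psi=\eta(V)+\sum_{j=1}^n\frac{\eta_j^*-\eta^*_{j+1}}{z_j}
=\eta(V)+\sum_{j=1}^n\Bigl(\frac1{\beta_j}-\frac1{\beta_{j-1}}\Bigr)\eta_j^* . \tag{12}
$$

We next show that $\eta(S)\le\eta_j^*$ for every $S\subseteq E_j$. Among the maximizers of $\eta$ on subsets of $E_j$, choose $S$ with the largest sum of elements. If $S$ is none of $E_j,\dots,E_{n+1}$, there are $i<l$ with $i\in S$ and $l\notin S$. Let $S^+=S\cup\{l\}$ and $\xi=\pi\,(1-s-sz(S^+))/\pi(S^+)$. By (7),
$$
\eta(S^+\setminus\{k\})-\eta(S^+)=\beta_k(\xi-w_k)\qquad\text{for }k\in S^+ .
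$$
The choice of $S$ gives $\eta(S)>\eta(S^+)$, so $\xi>w_l$. Since $w_i\le w_l$ and $\beta_i\ge\beta_l$, it follows that $\eta(S^+\setminus\{i\})\ge\eta(S)$. This contradicts the choice of $S$.

Now suppose that $1\le h_j\le1/\beta_j$ for all $j$. Then $H_\kappa=V$ for $\kappa<1$, and $H_\kappa=\emptyset$ for $\kappa\ge1/\beta_n$. For $1/\beta_{j-1}\le\kappa<1/\beta_j$ we have $H_\kappa\subseteq E_j$, so $\eta(H_\kappa)\le\eta^*_j$. By (12), $I(h)\le\Psi$.

For $h=h^J$ and $\kappa$ in the same interval, $H_\kappa=E_l$, where $l$ is the least element of $J\cup\{n+1\}$ with $l\ge j$. This $l$ has $\eta(E_l)=\eta_j^*$, so $I(h^J)=\Psi$.

Finally, $\Psi\le0$ implies $\eta(E_1)\le0\le\eta_2^*$, so $1\notin J$. ∎

A basic allocation has $M_as+C_at=s\,z^Ty+\sum_jc_j(t-sz_j)$, which is largest for $A=\{j:w_j>0\}$. So (10) and Lemma 7 give
$$
\Theta-1=\max_{a\text{ flat}}(M_as+C_at-v_a),\qquad
\Psi=\max_{a\text{ staircase}}(M_as+C_at-v_a). \tag{13}
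$$

In particular, $\Psi$ is convex. It equals $\pi-1<0$ at the origin, and it tends to infinity along each ray of the quadrant because $\Psi\ge\eta(V)$. So it has exactly one zero on each ray, and this zero depends continuously on the ray and on $\alpha$.

The zero on the $s$-axis has $\Theta\le1-\pi$, since $\eta(V)\le0$ there. The zero on the $t$-axis has $\Theta\ge1$. Indeed, throwing a uniformly random question earns $C_a/n$ against $a$, so $\Psi(0,1/n)\le0$ by (13). Let $(s^\circ,t^\circ)$ be the first point with $\Theta=1$ on the curve $\Psi=0$, starting from the $s$-axis.

**Theorem 8.** *We have $R=\{(s,t)\ge0:\Theta\le1,\ \Psi\le0\}$. Hence the value of the game with fixed main and consolation prize money is*
$$
v=\max\Bigl\{Ms+Ct:\ s,t\ge0,\ \ \sum_{i\in V}\max\{sz_i,t\}+\pi\max\{p_0,0\}\le1\Bigr\},
$$
*where $p_0$ is given by (9). Let $(s,t)$ attain the maximum.*

*(i) The host has an optimal strategy that is a non-negative combination of at most two basic allocations, with any money in excess of his budgets removed.*

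*(ii) If $\Theta(s,t)<1$, then $(s,w,p)$ is admissible, and the strategy given by Lemma 4 is optimal for the contestant.*

*(iii) The triple $(s^\circ,w^\circ,p^\circ)$ of the point $(s^\circ,t^\circ)$ is admissible. If $\Theta(s,t)=1$, it is optimal to play its strategy with probability $\theta=s/s^\circ$ (taking $\theta=1$ if $s^\circ=0$), and to throw question $i$ at once with probability*
$$
d_i=\max\{sz_i,t\}-\theta\max\{s^\circ z_i,t^\circ\}.
$$

*The value and these strategies can be computed in strongly polynomial time.*

*Proof.* Let $R'=\{(s,t)\ge0:\Theta\le1,\ \Psi\le0\}$. If $(s,t)\in R$, the contestant can earn at least $M_as+C_at$ against a basic allocation $a$, so $M_as+C_at\le v_a$. By (13), $R\subseteq R'$.

For the reverse inclusion, it suffices by separation to show that $Ms+Ct\le v$ for all $(s,t)\in R'$ and all $M,C>0$. Let $c$ be the consolation vector of an optimal allocation. The game with $c$ fixed also has value $v$. So Theorem 6 provides $(\lambda,\mu)$, with heights $h$ and indices $y$, such that $z^T(y-c)\ge M$ and $\Phi_0+\pi\mu=v$. Since $t\le sz_j+w_j$ and $c_j\le\beta_jh_j+\alpha_j\mu$, equation (10) gives
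$$
Ms+Ct\le s\,z^Ty+c^Tw\le\Phi_0+I(h)+\mu\sum_j\alpha_jw_j .
$$
By (6), $h_j-\mu=\max\{\lambda-\mu,(c_j-\mu)/\beta_j\}$. As $c_j\le\lambda$, we may write $h=\mu\mathbf 1+(\lambda-\mu)h'$ with $1\le h_j'\le1/\beta_j$. Lemma 7 and $\Psi\le0$ then give
$$
I(h)=\mu\,\eta(V)+(\lambda-\mu)I(h')\le\mu\,\eta(V).
$$
By (11) and $\Theta\le1$, we conclude that $Ms+Ct\le\Phi_0+\pi\mu=v$. Hence $R=R'$.

*The host's strategy.* By (13), $v$ is the maximum of $Ms+Ct$ subject to $s,t\ge0$ and the finitely many constraints $M_as+C_at\le v_a$. The dual program has two constraints, so it has an optimal solution $\gamma\ge0$ with at most two positive entries. This satisfies
$$
\sum_a\gamma_aM_a\ge M,\qquad \sum_a\gamma_aC_a\ge C,\qquad \sum_a\gamma_av_a=v .
$$
The corresponding combination of allocations holds the contestant to $v$, which proves (i).

*The contestant's strategy.* We show that $(s,w,p)$ is admissible at every point with $\Psi=0$ and $\Theta<1$. Assume first that the $\alpha_i$ are distinct.

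The point lies in $R$, so Lemma 3 gives an $s$-balanced strategy that throws each $j$ with probability at least $w_j$. Replacing surplus throws by stopping, we make these probabilities exactly $w_j$. Let $p'$ be the reserve distribution of the resulting strategy. By Lemma 4, it is enough to show that $p'=p$.

Consider the staircase with $J=J(s,t)$ and $A=V$. By (2), (10) and Lemma 7, our strategy earns $\Phi_0+\Psi=\Phi_0$ against it. It is therefore a best response, and Lemma 1 applies to every pure strategy in its support.

- If $j\notin J$, then $c_j=\beta_jh^J_j<1\le\min_iy_i$. So a list with reserve $j$ contains all the other questions, and $p'_j=\alpha_jw_j/\pi$.
- If $j\in J$, then $E_j=\{i:y_i\ge y_j\}$ and $y_j>1\ge\bar c$. So a list with any reserve $l$ begins with the questions of $E_j\setminus\{l\}$. Thus $sz(E_j)=\sum_lp'_l\,g(E_j\setminus\{l\})$, and (8) gives $\sum_{l\ge j}z_lp'_l=\delta(E_j)$.

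These are the equations that determine $p$ in (9), so $p'=p$.

If there are ties among the $\alpha_i$, perturb them to be distinct and take the zero of $\Psi$ on the same ray. It still has $\Theta<1$. Since (9) is continuous and admissibility is a closed condition, the claim follows in the limit. For the same reason, the triple of $(s^\circ,t^\circ)$ is admissible.

A maximizer $(s,t)$ is the last point of $R$ on its ray. If $\Theta(s,t)<1$, then $\Psi(s,t)=0$, and (ii) follows.

If $\Theta(s,t)=1$, the zero of $\Psi$ on this ray has $\Theta\ge1$, so the ray is at least as steep as that of $(s^\circ,t^\circ)$. Hence $s=\theta s^\circ$ and $t\ge\theta t^\circ$. The $d_i$ are therefore non-negative, and they sum to $1-\theta$. The strategy in (iii) has $u_i\ge s$ and $f_i\ge t$ for all $i$, so it is optimal.

*Computation.* The rays $t=sz_i$ divide the quadrant into at most $n+1$ cones, on each of which every $\eta(E_j)$ is affine. The lines $\eta(E_j)=\eta(E_l)$ cut each cone into polynomially many cells, on which $\Theta$ and $\Psi$ are affine by (12). So we can list the edges of $R$ and find $(s^\circ,t^\circ)$ and an optimal vertex. The dual solution needs only the edges at that vertex. For an edge not on an axis, a basic allocation defining it is found by evaluating $A$ and $J$ at its midpoint. Lemma 4 does the rest. ∎

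We can now say exactly when the assumption of honest play is harmless.

**Corollary 9.** *Let $m$ be the number of questions with $\alpha_i=\alpha_n$. With fixed main and consolation prize money, the games with and without throwing have the same value if and only if*
$$
\frac MC\ge\frac Z{m\beta_n}-z_n. \tag{14}
$$
*In that case $v=(M+Cz_n)(1-\pi)/Z$.*

*Proof.* Put $\lambda^*=(M+Cz_n)/Z$, so that (14) reads $C/m\le\beta_n\lambda^*$.

Suppose this holds. Divide $C$ equally among the $m$ easiest questions, and set every index equal to $\lambda^*$. This uses main prize money $M$, and by (5) it holds the contestant to $\lambda^*(1-\pi)$. The random ordering recalled in Subsection 2.1 guarantees that amount without throwing.

Conversely, suppose the values agree. Then some random ordering of all the questions, with no throws, is optimal in our game. It has $\min_iu_i>0$, and balancing it preserves optimality. So Lemma 5 applies to any optimal allocation $(r,c)$. We have $\mu=0$, because the random ordering is a best response, and $\lambda\ge\bar c>0$.

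If $r_j=0$, then $c_j=y_j=h_j=\lambda$, which contradicts $c_j\le\beta_jh_j$. So all main prizes are positive. The random ordering satisfies $u^Tr+f^Tc=M\min_iu_i+C\min_if_i$. Hence $u$ is constant, and $c$ is supported where $f_i=z_iu_i$ is least, that is, on the $m$ easiest questions.

If $y_j>y_l$, then $j$ always precedes $l$, and $u_l<u_j$. So $y$ is constant, and the budgets force $y_j=h_j=\lambda^*$. Summing $c_j\le\beta_n\lambda^*$ over the easiest questions gives (14). ∎

The equilibria found by Yao et al. for this variant have a single index. With throwing, a staircase with $n-1$ steps can be unavoidable.

**Proposition 10.** *For every $n\ge2$, there are $\alpha$, $M$ and $C$ for which every optimal allocation has $n$ distinct indices.*

*Proof.* Let $\beta_1=1/n$, and let $\beta_2>\dots>\beta_n$ tend to $0$. Consider a compact subset of the region $s<\alpha_1$, $\alpha_1(1-s)<t<sz_1$. By (7) and (9), we eventually have $J(s,t)=\{2,\dots,n\}$ and $p_1=0$ on it, while $p_j\to1-s$ for $j\ge2$. Hence, uniformly,
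$$
p_0\to1-(n-1)(1-s),\qquad
\Psi\to(n-1)\bigl(t-\alpha_1(1-s)\bigr)-\beta_1(1-s/\alpha_1).
$$
Fix $s$ slightly below $\alpha_1$. The limit of $p_0$ is then close to $1/n$. The limit of $\Psi$ changes sign at a value of $t$ slightly above $\alpha_1(1-s)$, which lies in the region. So for small $\beta_2$ there is a point with $\Psi=0$, $p_0>0$ and $J(s,t)=\{2,\dots,n\}$. It has $\Theta<1$.

Let $M$ and $C$ be the totals of the staircase with $A=J=\{2,\dots,n\}$. Its constraint is tight at our point, so the point is a maximizer. The balanced strategy with parameters $(s,w,p)$ in the proof of Theorem 8 is therefore optimal.

Apply Lemma 5 to any optimal allocation. Since $p_0>0$, we have $\mu=0$. For $j\ge2$ we have $w_j>p_j\pi/\alpha_j$, so some list with reserve $j$ omits another question. By Lemma 1, $c_j\ge\lambda$. Thus $c_j=\lambda>0$ and $h_j=\lambda/\beta_j$ for $j\ge2$, which leaves $h_1=\lambda$. The heights are distinct, and so are the indices. ∎

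### 5.3 Numerical Results

Take $\alpha=(0.2,0.4,0.9)$ and $C=1$, the first example of Yao et al. By Theorem 8, $R$ is the part of the quadrant where
$$
3t\le1,\qquad 4s+2t\le1,\qquad 4.68s+1.6t\le1,
$$
$$
5.58s+t\le1,\qquad 5.6s+0.1t\le0.928,\qquad \tfrac{101}{18}s\le0.928 .
$$
The first two inequalities come from flat allocations and the others from staircases. For instance, the fourth comes from $r=(4,1.5,0.08)$ and $c=(0,0,1)$. Against these prizes, the best honest ordering and an immediate throw of question 3 both earn exactly $1$.

**Table 1.** Values for $\alpha=(0.2,0.4,0.9)$ and $C=1$. The second column is from Table 1 of Yao et al. (2026).

| $M$ | Without throwing | With throwing | Optimal $(s,t)$ with throwing |
|---|---|---|---|
| 0.1 | 0.1151 | 0.3417 | (0.0833, 0.3333) |
| 1 | 0.2505 | 0.4167 | (0.0833, 0.3333) |
| 2.1 | 0.4161 | 0.5135 | (0.1351, 0.2297) |
| 5.4 | 0.9129 | 0.9746 | (0.1412, 0.2119) |
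| 10 | 1.6722 | 1.7259 | (0.1642, 0.0836) |
| 100 | 16.5570 | 16.5570 | (0.1654, 0.0184) |

At $M=5.4$, the contestant reserves question 3 with probability $0.843$ and throws it with probability $0.196$. The closed form of Yao et al. holds for $M>5.5$ in this example. By Corollary 9, it survives throwing only for $M\ge56$.

## 6 Fixed Total Prize Money

With a single budget, a strategy guarantees $T\min_i\min\{u_i,f_i\}$. So $v=Ts$, where $(s,s)$ is the last point of $R$ on the diagonal. In contrast with Proposition 10, a staircase with at most one step is enough here.

Let $A=\{i:\alpha_i>1/2\}$. Consider the flat allocation and the staircases with $J=\emptyset$ and $J=\{n\}$, all with this set $A$. They have $v_a=1$, $1-\pi$ and $1$ respectively. Using $z_i+\beta_i(1-z_i)^+=\max\{z_i,2\beta_i\}$, we find that their ratios $(M_a+C_a)/v_a$ are
$$
L_1=\sum_{i=1}^n\max\{z_i,1\},\qquad
L_2=\frac1{1-\pi}\sum_{i=1}^n\max\{z_i,2\beta_i\},
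$$
$$
L_3=\max\{z_n,1\}+\frac\pi{\alpha_n}+\sum_{i=1}^{n-1}\max\{z_i,2\beta_i\}.
$$

**Theorem 11.** *The value of the game with fixed total prize money is*
$$
v=\frac T{\max\{L_1,L_2,L_3\}}.
$$
*It is optimal for the host to use an allocation attaining the maximum, scaled to total $T$. It is optimal for the contestant to use the strategy of Theorem 8 for the point $s=t=v/T$.*

*Proof.* The three allocations show that $s\le1/\max\{L_1,L_2,L_3\}$. The construction in Theorem 8 applies to the last point of $R$ on any ray, so it remains only to prove equality.

If $\Theta(s,s)=1$, then $s=1/L_1$. Otherwise $sL_1<1$ and $\Psi(s,s)=0$, so $(s,w,p)$ is admissible. We will show that $J(s,s)\subseteq\{n\}$. By Lemma 7, the constraint of one of our two staircases is then tight, and $s$ equals $1/L_2$ or $1/L_3$.

Suppose that $j\in J(s,s)$ with $j<n$. By Lemma 7, $j\ge2$. Put $S=E_j$, $k=|S|\ge2$ and $D=1-s-sz(S)$. We have $\sum_{l\in S'}z_lp_l\le\delta(S')$ for every $S'$, with equality for $S'=S$. Taking $S'=S\setminus\{i\}$ and using (7),
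$$
p_i\ge\frac D{\pi(S\setminus\{i\})}\qquad\text{for }i\in S. \tag{15}
$$
Also, since $sL_1<1$,
$$
D>s\Bigl((z_1-1)^++\sum_{i\in S}(1-z_i)^+\Bigr)\ge0. \tag{16}
$$
So each $i\in S$ has $p_i>0$. By (9) it has $w_i>0$, and hence $z_i<1$.

If $j=2$, then (15) and $p_2\le\alpha_2w_2/\pi$ give $D\le s(1-z_2)(1+z_1)$. On the other hand, (16) gives $D>s\bigl((z_1-1)^++2(1-z_2)\bigr)$. Together these imply $(z_1-1)(1-z_2)>(z_1-1)^+$, which is impossible because $0<1-z_2<1$.

If $j\ge3$, then $L_1\ge n\ge k+2$, so $s<1/(k+2)$. Let $\zeta=z(S)\in(0,k)$. Then $D>(k+1-\zeta)/(k+2)$, and
$$
\sum_{i\in S}\frac1{\pi(S\setminus\{i\})}=\sum_{i\in S}\ \prod_{l\in S\setminus\{i\}}(1+z_l)\ge k+\zeta .
$$
Summing (15),
$$
\sum_{i\in S}p_i>\frac{(k+1-\zeta)(k+\zeta)}{k+2}.
$$
The right-hand side is concave in $\zeta$, and it is at least $1$ at both $\zeta=0$ and $\zeta=k$. This contradicts the fact that $p$ is a probability vector. ∎

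All three expressions are needed. For $\alpha=(0.2,0.4,0.9)$, the largest is $L_3=6.58$. If $n\ge2$ and every $\alpha_i=1/2$, the largest is $L_2$. If $n\ge3$ and every $\alpha_i$ is close to $1$, the largest is $L_1$.

## 7 Conclusion

We have solved the three quiz show games for a contestant who may lose on purpose. The option enlarges her strategy set, but it also lets her equalize her chances of answering the questions correctly without giving up any consolation money. This confines the host to the allocations of Lemma 5, from which the solutions follow.

Our argument relies on a throw being certain to end the show. A drone operator may only be able to raise the risk at a site to some level below one, and then Lemma 3 no longer applies. We leave that game open.
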